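\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{Prob}{Problem}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}

\title{Personalization Can Destabilize Closed-Loop V2I Digital Twins: Exact Loop-Gain Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A closed-loop Vehicle-to-Infrastructure (V2I) Digital Twin (DT) predicts base-station congestion, vehicles associate according to the prediction, and the resulting congestion trains the next DT. In the recent framework of Cao et al., each vehicle predicts with its own personalized head. This paper asks whether such a loop settles. We model each head as a first-order learner and measure the feedback by a per-station loop gain $G$. With a common learning rate, any gain is tolerated if learning is slow enough. With personal rates of at most $\bar\lambda$, we prove that the local stability threshold over all networks is exactly $\min\{1/\bar\lambda-1/2,\,4+3\sqrt3\}$. Above $4+3\sqrt3$, some networks are unstable however slowly the heads learn. We also find the exact slow-learning threshold for each ratio $\kappa$ between the fastest and slowest rates. For moving vehicles with rates in $[1/\kappa,1]$, the threshold is $(e+o(1))\ln\ln\kappa/\ln\kappa$, so no positive gain is safe for all rates. Finally, exponential association scores remove the effect, and no other score transform does.
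\end{abstract}

\section{Introduction}

Wireless Digital Twins (DTs) are intended to control 6G Vehicle-to-Infrastructure (V2I) networks as well as to describe them. In the framework of Cao et al.~\cite{cao}, every vehicle holds a shared backbone and a personalized head. The head predicts Key Performance Indicators (KPIs), including the load and queueing delay of each Micro Base Station (MBS). The vehicle combines these predictions with a Line-of-Sight (LoS) confidence and divides its association among its best MBSs.

However, such a DT changes the quantity that it predicts. An MBS that is predicted to be busy loses vehicles, and its reduced load becomes the next training label. The convergence analysis in \cite{cao} concerns training within one DT update and does not cover this outer loop. The usual remedy for load oscillation is to update slowly. Under personalization there is no single update speed, because heads with different features or amounts of data learn at different rates, even with the same step size.

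\subsection{Related Work}
Smoothing a common congestion estimate is a classical way to stabilize route choice \cite{horowitz,cantarella} and cell association \cite{kim}. Its economic counterpart is the theorem of Arrow and Nerlove \cite{arrow} that common adaptive expectations preserve stability under gross substitutes. Instability is known to arise when the step size is too large for the demand \cite{chotibut}, and under logit dynamics with heterogeneous users on general road networks \cite{cianfanelli}.

The closest work concerns heterogeneous learning in economics. Giannitsarou \cite{giannitsarou} and Honkapohja and Mitra \cite{honkapohja} showed that unequal learning gains can change stability, and Kolyuzhnov \cite{kolyuzhnov} gave sufficient conditions and necessary conditions for stability under such heterogeneity. Our loop is also an instance of performative prediction \cite{perdomo}. The guarantees for reaching a performatively stable point in its multiplayer \cite{narang} and federated \cite{jin} versions assume a sensitivity small enough to make exact retraining a contraction. A condition of that kind cannot cover all networks of gain $G$ once $G>1/2$ (Remark~\ref{rem:common}). We know of no earlier exact threshold for load feedback with personal learning rates.

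Two of our tools are standard. Lemma~\ref{lem:test} is a frequency-domain Gershgorin argument, in the spirit of decentralized stability certificates \cite{lestas}. Theorem~\ref{thm:exp}(a) uses the monotonicity of the logit map, as in the passivity analysis of \cite{gao}.

\subsection{Motivation and Contributions}
We ask \emph{how much load feedback a personalized DT can tolerate, whatever the size and topology of the network.} Our answers are the following.
\begin{itemize}
\item For static vehicles with rates of at most $\bar\lambda$, the threshold is exactly $\min\{1/\bar\lambda-1/2,\,4+3\sqrt3\}$. For slow learning, we also determine it for every rate ratio $\kappa$.
\item For moving vehicles with rates in $[1/\kappa,1]$, the threshold is asymptotically $e\ln\ln\kappa/\ln\kappa$. The stability half holds for the nonlinear loop.
\item The exponential is the only score transform for which slow personalized learning is stable on every network.
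\end{itemize}

Sec.~II sets up the loop and Sec.~III states the thresholds. Sec.~IV evaluates them and gives a six-station example. Sec.~V concludes, and the Appendix contains the proofs.

\section{Closed-Loop Stability Problem Formulation}

Consider finite sets $\mathcal I$ of vehicles and $\mathcal B$ of MBSs. DT update cycles are indexed by $k\ge0$.

\subsection{DT-Assisted Association}
The score $V_{i,b}$ in \cite{cao} is a weighted sum of normalized KPIs. The load $L_b$ enters it through the congestion term $g_b(L_b)=\omega_3\widetilde L_b+\omega_4\widetilde D_b$, where $\widetilde L_b$ and $\widetilde D_b$ are the normalized load and delay. Let $z_{i,b}$ be vehicle $i$'s prediction of this term. Then $V_{i,b}=a_{i,b}-z_{i,b}$, where $a_{i,b}$ collects the other terms. The association weights and loads are
\begin{equation}
w_{i,b}=\frac{p_{i,b}f(V_{i,b})}{\sum_{b'\in\mathcal B_i}p_{i,b'}f(V_{i,b'})},\qquad
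L_b=\sum_{i}w_{i,b},
\label{eq:assoc}
\end{equation}
with $w_{i,b}=0$ for $b\notin\mathcal B_i$. The set $\mathcal B_i$ contains the MBSs with the $K_s\ge2$ largest positive numerators, or all those with positive numerators if there are fewer. As in \cite{cao}, $f(V)=V^\beta$ and $p_{i,b}=\psi_{i,b}^{1-\beta}$, where $\psi_{i,b}\in[0,1]$ is the LoS confidence. We fix any $\beta\in(0,1)$. Other transforms $f$ appear only in Theorem~\ref{thm:exp}.

\subsection{Personalized Head Update}
We make the following assumptions.
\begin{itemize}
\item \emph{Assumption 1:} Each $g_b$ is smooth with $g_b'>0$, and the scores in use are positive.
\item \emph{Assumption 2:} The parameters $a_{i,b}$ and $\psi_{i,b}$ do not depend on the predictions. In particular, the fairness term of the score is held fixed.
\item \emph{Assumption 3:} Head $i$ has a rate $\lambda_i\in(0,1]$, and for every $b\in\mathcal B$,
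\begin{equation}
z^{k+1}_{i,b}=(1-\lambda_i)z^k_{i,b}+\lambda_i\,g_b(L_b^k).
\label{eq:head}
\end{equation}
\end{itemize}
Eq.~\eqref{eq:head} is exact for a linear head on a fixed backbone feature $\boldsymbol\phi_i$. Indeed, $n_i$ gradient steps of size $\eta_v\le\|\boldsymbol\phi_i\|^{-2}$ on half the squared error give $\lambda_i=1-(1-\eta_v\|\boldsymbol\phi_i\|^2)^{n_i}$. For a moving vehicle, it describes a head that tracks congestion through a location-independent feature, such as an output bias.

\subsection{Loop Gain}
An \emph{operating point} is a fixed point of \eqref{eq:assoc}--\eqref{eq:head} near which the sets $\mathcal B_i$ are constant. All predictions are exact at such a point. Let $\sigma_{i,b}=f'(V_{i,b})/f(V_{i,b})$, and for $b'\ne b$ put
\begin{equation}
d_{i,b\to b'}=g_b'\,\sigma_{i,b}\,w_{i,b}w_{i,b'},\qquad
d_{i,b}=\sum_{b'\ne b}d_{i,b\to b'}.
\end{equation}
The \emph{loop gain} is
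\begin{equation}
G=\max_b\sum_i d_{i,b}=\max_b\, g_b'\sum_i\sigma_{i,b}w_{i,b}(1-w_{i,b}).
\label{eq:gain}
\end{equation}
It is the largest fall in the actual congestion of an MBS per unit rise in its predicted congestion. It can be large near queue saturation or when scores are small.

Let $x_b$ be the perturbation of $L_b$, and let $u_{i,b}$ be the perturbation of $z_{i,b}$ divided by $g_b'$. Differentiating \eqref{eq:assoc}--\eqref{eq:head} gives
\begin{equation}
\begin{aligned}
u^{k+1}_{i,b}&=(1-\lambda_i)u^k_{i,b}+\lambda_ix^k_b,\\
x_b^k&=-\sum_i d_{i,b}u^k_{i,b}+\sum_i\sum_{b'\ne b}d_{i,b'\to b}u^k_{i,b'}.
\end{aligned}
\label{eq:lin}
\end{equation}
The point is \emph{stable} if the spectral radius of \eqref{eq:lin} is below one, and \emph{unstable} if it exceeds one. These conditions imply local exponential convergence and Lyapunov instability of the nonlinear loop, respectively. A class of operating points has \emph{threshold} $\Gamma$ if all its members with $G<\Gamma$ are stable and it has unstable members with $G$ arbitrarily close to $\Gamma$.

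\begin{remark}[Common rate]
\label{rem:common}
If all rates equal $\lambda$, the threshold is $1/\lambda-1/2$. Differences between the vehicles' predictions decay geometrically. A common prediction is multiplied by a matrix whose absolute column sums are at most $\max\{1-\lambda,\,\lambda(1+2G)-1\}$. This proves stability, even with time-varying coefficients. Conversely, two symmetric MBSs have the eigenvalue $1-\lambda(1+2G)$.
\end{remark}

\begin{Prob}[Static Vehicles]
Find the threshold when the rates may differ between vehicles.
\end{Prob}

A \emph{mobility trace} specifies $a_{i,b}$, $\psi_{i,b}$ and $\mathcal B_i$ in each cycle, independently of the predictions. This covers, for example, vehicles that never have more than $K_s$ MBSs with $\psi_{i,b}>0$. In this setting we take each $g_b$ to be affine. The difference between two runs of the nonlinear loop on the same trace then satisfies \eqref{eq:lin} exactly, with the coefficients of cycle $k$ averaged over the segment joining the two prediction vectors.

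\begin{Prob}[Moving Vehicles]
Find how large the gain may be in every cycle if all solutions of \eqref{eq:lin} are to decay on every trace.
\end{Prob}

\section{Exact Stability Thresholds}

\subsection{Static Vehicles}
The first lemma reduces stability to an inequality at one MBS, and the second determines when that inequality holds.

\begin{lemma}
\label{lem:test}
Let $\zeta\ne1-\lambda_i$ and $c_i=\lambda_i/(\zeta-1+\lambda_i)$ for all $i$. Suppose that, for every $b$, the numbers $d_i=d_{i,b}$ satisfy
\begin{equation}
\Bigl|1+\sum_i d_ic_i\Bigr|>\sum_i d_i|c_i|.
\label{eq:test}
\end{equation}
Then $\zeta$ is not an eigenvalue of \eqref{eq:lin}.
\end{lemma}
\noindent\emph{Proof:} See Appendix A.

For $\kappa>1$, let $\rho=(\kappa-1)/(\kappa+1)$ and
\begin{equation}
\Gamma(\kappa)=\min_{y}\left\{\frac{\rho^2y^2(2y-1)}{(y-1)\bigl(1-(1-\rho^2)y^2\bigr)}+y-1\right\},
\label{eq:Gamma}
\end{equation}
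where $1<y<(1-\rho^2)^{-1/2}$.

\begin{lemma}
\label{lem:scalar}
Let $c_i=1/(1+\jj\tau_i)$, where $\tau_i>0$ and $\max_i\tau_i\le\kappa\min_i\tau_i$.

(a) If $d_i\ge0$ and $\sum_id_i<\Gamma(\kappa)$, then \eqref{eq:test} holds.

(b) For every $G'>\Gamma(\kappa)$, there are $\tau_2=\kappa\tau_1>0$ and $d_1,d_2>0$ with $d_1+d_2<G'$ for which \eqref{eq:test} is strictly reversed.

(c) $8/\rho^2\le\Gamma(\kappa)\le8/\rho^2+5/4$, and $\Gamma(\kappa)$ decreases to $4+3\sqrt3$ as $\kappa\to\infty$.
\end{lemma}
\noindent\emph{Proof:} See Appendix B.

Our unstable networks are built from \emph{one-way links}. A link $b\to b'$ of strength $d>0$ and rate $\lambda$ is an idealized vehicle in \eqref{eq:lin} with rate $\lambda$, $d_{i,b\to b'}=d$, and no other nonzero $d_{i,\cdot\to\cdot}$.

\begin{lemma}
\label{lem:real}
Consider a finite system of one-way links whose endpoints are fixed, or periodic in $k$. There is a sequence of static, respectively periodic, networks obeying \eqref{eq:assoc}--\eqref{eq:head}, with the same rates, linear $g_b$, constant loads and exact predictions, such that the following holds. Their gains tend to the gain of the link system, and their linearizations contain closed subsystems whose coefficients tend to those of the link system.
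\end{lemma}
\noindent\emph{Proof:} See Appendix C.

\begin{theorem}[Slow learning]
\label{thm:slow}
Let $\lambda_i=\eta r_i$, where $r_i\in[1,\kappa]$ and $0<\eta\le1/\kappa$. Every operating point with $G<\Gamma(\kappa)$ is stable for all sufficiently small $\eta$. For every $G'>\Gamma(\kappa)$, there is an operating point with $G<G'$ and $r_i\in\{1,\kappa\}$ that is unstable for every $\eta$.
\end{theorem}
\noindent\emph{Proof:} See Appendix D.

Thus there are two sources of instability: large steps, as in Remark~\ref{rem:common}, and unequal rates. Our main result shows that combining them does not lower the threshold further.

\begin{theorem}[Arbitrary personal rates]
\label{thm:main}
For every $\bar\lambda\in(0,1]$, the class of operating points with all $\lambda_i\le\bar\lambda$ has threshold
\begin{equation}
\min\Bigl\{\frac1{\bar\lambda}-\frac12,\ 4+3\sqrt3\Bigr\}.
\label{eq:main}
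\end{equation}
\end{theorem}
\noindent\emph{Proof:} See Appendix E.

\subsection{Moving Vehicles}
By Theorem~\ref{thm:main}, every operating point with $G<1/2$ is stable for all rates. No such constant exists under mobility.

\begin{theorem}
\label{thm:move}
Fix $\varepsilon\in(0,1)$, let the rates lie in $[1/\kappa,1]$, and put $\gamma=e\ln\ln\kappa/\ln\kappa$. The following hold for all sufficiently large $\kappa$.

(a) If the gain is at most $(1-\varepsilon)\gamma$ in every cycle, every solution of \eqref{eq:lin} tends to zero. Hence the difference between two runs of the nonlinear loop tends to zero whenever this bound holds on the segments joining them.

(b) There is a periodic trace with constant loads, exact predictions and gain below $(1+\varepsilon)\gamma$ in every cycle, on which \eqref{eq:lin} has an exponentially growing solution.
\end{theorem}
\noindent\emph{Proof:} See Appendix F.

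\begin{remark}
A head responds to a unit load pulse with total weight one, whatever its rate. However, $k$ cycles after the pulse, a head of rate $1/k$ still shows about $1/(ek)$. If successively slower learners pass the MBS, their responses add up to about $e^{-1}\ln\kappa$. This is the source of the constant $e$.
\end{remark}

\subsection{Choice of the Score Transform}
Under $f(V)=V^\beta$, the sensitivity $\sigma_{i,b}=\beta/V_{i,b}$ depends on the link. A vehicle may therefore react strongly to one of its MBSs and weakly to another. Any asymmetry of this kind permits instability.

\begin{theorem}
\label{thm:exp}
Let $f$ be smooth with $f>0$ and $f'>0$ on an open interval of scores.

(a) If $f(V)=Ce^{\sigma V}$, the threshold for arbitrary rates $\lambda_i\le\bar\lambda$ is $1/\bar\lambda-1/2$. Under mobility, any gain bound below $1/2$ gives the conclusions of Theorem~\ref{thm:move}(a) for all rates.

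(b) If $f$ is not of this form, then for every $\kappa>1$ there is a ring network with rates $\eta$ and $\kappa\eta$ whose operating point is unstable for every $\eta\in(0,1/\kappa]$.
\end{theorem}
\noindent\emph{Proof:} See Appendix G.

\section{Performance Evaluation}
The numbers in this section come from the formulas above. Table~\ref{tab} shows how the slow-learning threshold falls as the rates spread. For an unrestricted spread, the two terms in \eqref{eq:main} meet at $\bar\lambda\approx0.103$. Slowing the heads beyond that point does not improve the worst-case guarantee.

\begin{table}[h]
\centering
\caption{Slow-Learning Threshold, from Lemma~\ref{lem:scalar}(c)}
\label{tab}
\begin{tabular}{ccccc}
\toprule
$\kappa$ & $2$ & $3$ & $5$ & $\to\infty$\\
\midrule
$\Gamma(\kappa)$ & $[72,\,73.25]$ & $[32,\,33.25]$ & $[18,\,19.25]$ & $9.196$\\
\bottomrule
\end{tabular}
\end{table}

Instability does not require a large network. Place six MBSs on a ring, with links $b\to b-1$ of strength $4$ and rate $10^{-2}$, and links $b\to b+1$ of strength $16$ and rate $10^{-4}$. Here $G=20$, so the loop would be stable if all links used either one of the two rates. With both present, the mode $x_b=e^{-\jj\pi b/3}$ has eigenvalues $1+10^{-4}s$, where
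\[
s^2+(309+192\sqrt3\,\jj)s+1100-600\sqrt3\,\jj=0 .
\]
One root is $s\approx0.044+3.32\jj$, which gives a growing load wave around the ring. Lemma~\ref{lem:real} transfers the example to rule \eqref{eq:assoc}.

\section{Conclusion}
We determined how much load feedback a personalized V2I DT can tolerate. Unequal learning rates cap the guaranteed gain at $4+3\sqrt3$ for static vehicles, and drive it to zero for moving vehicles as the rates spread. Equalizing the rates, or replacing the power score by an exponential one, removes both effects. The static results are local, and the worst cases treat LoS confidences as free parameters. All results assume the first-order head model \eqref{eq:head}. A jointly trained backbone, feedback through the fairness index, and the global threshold for static networks remain open.

\appendix

\subsection{Proof of Lemma \ref{lem:test}}
\begin{proof}
An eigenvector satisfies $u_{i,b}=c_ix_b$, so $x\neq0$ and
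\begin{equation}
\Bigl(1+\sum_id_{i,b}c_i\Bigr)x_b=\sum_i\sum_{b'\ne b}d_{i,b'\to b}\,c_ix_{b'} .
\label{eq:eig}
\end{equation}
Taking moduli and summing over $b$ gives
\[
\sum_b|x_b|\Bigl(\Bigl|1+\sum_id_{i,b}c_i\Bigr|-\sum_id_{i,b}|c_i|\Bigr)\le0,
\]
which contradicts \eqref{eq:test}.
\end{proof}
Conversely, any nonzero solution of \eqref{eq:eig} yields an eigenvector.

\subsection{Proof of Lemma \ref{lem:scalar}}
\begin{proof}
\emph{Reduction to two values.} With $\varphi=\arctan\tau$ we have $c=e^{-\jj\varphi}\cos\varphi$. Suppose \eqref{eq:test} fails, and let $J\subset(0,\pi/2)$ be the closed interval spanned by the $\varphi_i$. Maximize
\[
H=\sum_id_i|c_i|-\Bigl|1+\sum_id_ic_i\Bigr|
\]
over all finite weightings of points of $J$ with the given total weight. The maximum is nonnegative. It is attained because the convex hull of $\{(c,|c|):\varphi\in J\}$ is compact.

At a maximizer, write $1+\sum_id_ic_i=Re^{-\jj\theta}$, where $R\ge1$ and $0<\theta<\pi/2$. The derivative of $H$ with respect to weight placed at $\varphi$ is
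\[
\cos\varphi\,\bigl(1-\cos(\varphi-\theta)\bigr)=2\cos\varphi\,\sin^2\tfrac{\varphi-\theta}{2}.
\]
Every point with positive weight maximizes this function on $J$. The function is strictly decreasing on $[0,\theta]$ and strictly log-concave on $(\theta,\pi/2)$, so there are at most two such points. One point alone gives $H<0$, since $\re c>0$. Hence \eqref{eq:test} fails, with the same total weight, for two values $\tau_1<\tau_2\le\kappa\tau_1$.

\emph{Two values.} Write $\tau_{1}=\sinh(\mu-\delta)$ and $\tau_2=\sinh(\mu+\delta)$, where $\mu>\delta>0$. Put $C_l=\sqrt{1+\tau_l^2}$, $y=\cosh\delta$ and $K=2\sinh^2\delta$. Then
\[
\re c_l=C_l^{-2},\qquad |c_1||c_2|-\re(c_1\bar c_2)=K/(C_1C_2)^2 .
\]
Squaring and rearranging shows that \eqref{eq:test} fails exactly when
\begin{equation}
(Kd_1-C_1^2)(Kd_2-C_2^2)\ge y^2C_1^2C_2^2,
\label{eq:two}
\end{equation}
and that it is strictly reversed when \eqref{eq:two} is strict. Since $y>1$, both factors must be positive. By the arithmetic--geometric mean inequality, the least value of $d_1+d_2$ subject to \eqref{eq:two} is
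\begin{equation}
\frac{C_1^2+C_2^2+2yC_1C_2}{K}=\frac{2y-1}{y-1}\cosh^2\mu+y-1 .
\label{eq:least}
\end{equation}
Here we used $C_1+C_2=2y\cosh\mu$ and $C_1C_2=\cosh^2\mu+y^2-1$.

The condition $\tau_2=\kappa\tau_1$ is equivalent to $\tanh\delta=\rho\tanh\mu$, that is,
\[
\cosh^2\mu=\frac{\rho^2y^2}{1-(1-\rho^2)y^2}.
\]
Substituting into \eqref{eq:least} gives the expression in \eqref{eq:Gamma}. It diverges at both ends of its domain, so its minimum is attained. As $\rho$ increases, the expression decreases and its domain grows. Thus $\Gamma$ is decreasing, which proves (a). Slightly increasing the minimizing $d_1,d_2$ proves (b).

\emph{Bounds.} As $\rho\to1$, the expression decreases to $2y^2+2y+1/(y-1)$. This convex function has its minimum $4+3\sqrt3$ at $y=(1+\sqrt3)/2$. Also, \eqref{eq:least} equals
\[
\frac{2\cosh^4\mu}{\rho^2\sinh^2\mu}+\frac{\cosh^2\mu+y^2-1}{y+1}.
\]
The first term is at least $8/\rho^2$, with equality at $\cosh^2\mu=2$. At that point $y^2\le2$, so the second term is at most $3/(1+\sqrt2)<5/4$. This proves (c).
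\end{proof}

\subsection{Proof of Lemma \ref{lem:real}}
\begin{proof}
For small $\delta>0$, give all MBSs the slope $g'=4\delta^2/\beta$. Replace a link $b\to b'$ of strength $d$ by a group of $2\lfloor d/(2\delta)\rfloor$ vehicles of its rate, with
\[
V_{i,b}=\delta,\quad V_{i,b'}=\tfrac14,\quad p_{i,b}=1,\quad p_{i,b'}=(4\delta)^\beta,
\]
and $p_{i,\cdot}=0$ elsewhere. Both weights are $1/2$, so $d_{i,b\to b'}=\delta$ and $d_{i,b'\to b}=4\delta^2$. As $\delta\to0$, the forward and backward strengths of the group tend to $d$ and $0$.

The loads are integers. Add vehicles that see only one MBS, with any of the rates in use, to bring all loads to a common value $L=O(1/\delta)$. In the periodic case the number of added vehicles is the same in every cycle, so they can be moved to keep the loads constant. Their predictions do not affect the loads. Setting $a_{i,b}=V_{i,b}+g'L$ makes the constant prediction $g'L$ exact.

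These scores are compatible with normalized KPIs. Take $\widetilde L_b=L_b/(L+1)$ and $\omega_3=g'(L+1)=O(\delta)$, and put the remaining weight on the link KPIs. The load then contributes $\omega_3(1-\widetilde L_b)=g'<\delta$ to each score, and link KPIs in $[0,1]$ supply the rest.

Finally, the states in which all members of each group agree form a closed subsystem of fixed dimension. Its coefficients are the group strengths.
\end{proof}

\subsection{Proof of Theorem \ref{thm:slow}}
\begin{proof}
The matrix of \eqref{eq:lin} is $I+\eta A$, with $A$ independent of $\eta$. At $\zeta=1+\eta s$ we have $c_i=r_i/(s+r_i)$.

\emph{Stability.} Multiply all coefficients $d$ by a factor that increases from $0$ to $1$. Initially the eigenvalues of $A$ are the $-r_i$. Inequality \eqref{eq:test} is trivial at $s=0$. It holds at $s=\pm\jj\omega$, $\omega>0$, by Lemma~\ref{lem:scalar}(a) with $\tau_i=\omega/r_i$ and conjugation. By Lemma~\ref{lem:test}, no eigenvalue reaches the imaginary axis. Hence all eigenvalues of $A$ have negative real part, and $I+\eta A$ is stable for small $\eta$.

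\emph{Instability.} Take the data of Lemma~\ref{lem:scalar}(b), with $r_1=\kappa$, $r_2=1$ and $s=\jj\tau_2$. The number $|1+d_1c_1+d_2c_2|$ is less than $d_1|c_1|+d_2|c_2|$. It exceeds each $d_l|c_l|$, because $1$, $c_1$ and $c_2$ lie in one closed quadrant. These strict triangle inequalities persist when $s$ moves slightly into the right half-plane. At such an $s$, there are therefore $\chi_1,\chi_2$ of modulus one with
\begin{equation}
1+d_1c_1(1-\chi_1)+d_2c_2(1-\chi_2)=0 .
\label{eq:torus}
\end{equation}
Multiplying by $(s+\kappa)(s+1)$ gives a monic quadratic whose coefficients are continuous in $\chi_1,\chi_2$. It still has a root with $\re s>0$ after we replace $\chi_1,\chi_2$ by nearby $N$th roots of unity, for large $N$.

Place MBSs on the wrap-around grid $\mathbb Z_N^2$. From each $(m,n)$, draw a link of strength $d_1$ and rate $\kappa\eta$ to $(m-1,n)$, and a link of strength $d_2$ and rate $\eta$ to $(m,n-1)$. The gain is $d_1+d_2<G'$. By \eqref{eq:torus}, $x_{(m,n)}=\chi_1^m\chi_2^n$ solves \eqref{eq:eig}. Lemma~\ref{lem:real} and continuity of eigenvalues give a network with $G<G'$ whose matrix $A$ has an eigenvalue $s$ with $\re s>0$. Then $|1+\eta s|>1$ for every $\eta>0$.
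\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Remark~\ref{rem:common}, and Theorem~\ref{thm:slow} with large $\kappa$ and $\eta\le\bar\lambda/\kappa$, supply the unstable examples. For stability, scale the coefficients from zero as in Appendix D. It then suffices to prove \eqref{eq:test} for $|\zeta|=1$ whenever $S=\sum_id_i$ is positive and less than \eqref{eq:main}.

The case $\zeta=1$ is trivial. At $\zeta=-1$ we have $\sum_id_i|c_i|\le S\bar\lambda/(2-\bar\lambda)<1/2$, which gives \eqref{eq:test}. By conjugation, the remaining case is $\zeta=(1+\jj t)/(1-\jj t)$ with $t>0$. Then
\[
c_i=(1-\jj t)\tilde c_i,\quad \tilde c_i=\frac1{1+\jj\tau_i},\quad \tau_i=\Bigl(\frac2{\lambda_i}-1\Bigr)t .
\]
Put $\tau_0=2St$. Since $S<1/\bar\lambda-1/2$, every $\tau_i$ exceeds $\tau_0$. Let $\E$ denote the average with weights $d_i/S$, and let $\Delta=(\E|\tilde c|)^2-|\E\tilde c|^2$. As $\re c=(1-t\tau)/(1+\tau^2)$, squaring turns \eqref{eq:test} into
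\begin{equation}
\Bigl(S^2+\frac{\tau_0^2}4\Bigr)\Delta<\E\,\frac{1+2S+\tau^2-\tau\tau_0}{1+\tau^2}.
\label{eq:goal}
\end{equation}

\emph{The term $S^2\Delta$.} Define
\[
v_i=\frac1{1+\tau_i\tau_0},\quad \tau_i'=(\tau_i-\tau_0)v_i>0,\quad d_i'=\frac{d_iv_i}{\E v}.
\]
Then $\sum_id_i'=S<4+3\sqrt3$ and
\[
\frac{d_i'}{1+\jj\tau_i'}=\frac{d_i\tilde c_i}{(1-\jj\tau_0)\,\E v}.
\]
Apply Lemma~\ref{lem:scalar}(a),(c) to $(d_i',\tau_i')$ and square. This gives
\begin{align}
S^2\Delta&<(1+\tau_0^2)(\E v)^2+2S\,\E v\;\E\frac{1+\tau\tau_0}{1+\tau^2}\notag\\
&\le\E\Bigl[(1+\tau_0^2)v^2+\frac{2S}{1+\tau^2}\Bigr].
\label{eq:first}
\end{align}
The second line uses Jensen's inequality and Chebyshev's sum inequality. The latter applies because $v$ and $(1+\tau\tau_0)/(1+\tau^2)$ both decrease for $\tau\ge\tau_0$.

\emph{The term $\tau_0^2\Delta/4$.} The right side of \eqref{eq:goal} minus that of \eqref{eq:first} is $\E R$, where
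\[
R=\frac{\tau(\tau-\tau_0)-(\tau-\tau_0)^2v^2}{1+\tau^2}.
\]
Let $\varphi=\arctan\tau$ and $\varphi_0=\arctan\tau_0$. Since $v^2\le1/(1+\tau_0^2)$,
\[
R\ge\frac{\tau_0^2(\tau-\tau_0)^2}{(1+\tau^2)(1+\tau_0^2)}=\tau_0^2\sin^2(\varphi-\varphi_0).
\]
On the other hand, $|\tilde c|\le1$ and $|\E\tilde c|\ge\re(e^{\jj\varphi_0}\E\tilde c)$, so
\[
\Delta\le2\,\E\bigl[1-\cos(\varphi-\varphi_0)\bigr]\le2\,\E\sin^2(\varphi-\varphi_0).
\]
Hence $\tau_0^2\Delta/4\le\E R$. Adding this to \eqref{eq:first} proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:move}}
\begin{proof}
\emph{Step 1: kernel estimates.} For $k\ge1$ and $\nu\in[0,1/2]$, put
\[
h_\lambda(k)=\lambda(1-\lambda)^{k-1},\qquad \Omega_\nu(k)=\frac{k^{-1-\nu}}{1+k/\kappa}.
\]
There is an absolute constant $C$ such that, for all $\lambda\in[1/\kappa,1]$, we have $h_\lambda(k)\le C\Omega_0(k)$ and
\begin{equation}
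\sum_{l=1}^{k-1}\bigl(h_\lambda(k-l)-h_\lambda(k)\bigr)\Omega_\nu(l)\le C\,\Omega_\nu(k).
\label{eq:kernel}
\end{equation}
Both claims are immediate for $k\le3$. For $k\ge4$, we have $h_\lambda(k)\le\lambda e^{-\lambda k/4}$. The terms with $l>k/2$ contribute at most $6\Omega_\nu(k)$, since $h_\lambda$ sums to one. For $l\le k/2$, the difference in \eqref{eq:kernel} is at most $l\lambda^2e^{-\lambda k/4}$, so these terms contribute at most $2k^{-1-\nu}(\lambda k)^2e^{-\lambda k/4}$. Both claims follow because $k/\kappa\le\lambda k$ and $(1+t)^3e^{-t/4}$ is bounded for $t\ge0$.

Let $\bar h(k)=\max_{\lambda\in[1/\kappa,1]}h_\lambda(k)$. For $k\le\kappa$ the maximum is at $\lambda=1/k$, so $1/(ek)\le\bar h(k)\le1/k$ and $\bar h(k)=1/(ek)+O(k^{-2})$. For $k>\kappa$ it is at $\lambda=1/\kappa$. Therefore
\begin{equation}
\sum_k\bar h(k)=e^{-1}\ln\kappa+O(1),\qquad \sum_k\bar h(k)^2=O(1).
\label{eq:env}
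\end{equation}
Also, $\sum_k\Omega_0(k)=O(\ln\kappa)$.

\emph{Step 2: one MBS.} Suppose an MBS at rest receives a unit inflow at time $0$ and none afterwards. Then $x(0)=1$, and for $k\ge1$,
\[
u_i(k)=\sum_{l=0}^{k-1}h_{\lambda_i}(k-l)x(l),\quad x(k)=-\sum_id_i(k)u_i(k).
\]
Define $F(k)=\sum_id_i(k)|u_i(k)|\ge|x(k)|$ and $M(k)=\sum_{l=0}^kx(l)$. If $|x(l)|\le a\,\Omega_\nu(l)$ for $1\le l<k$, then \eqref{eq:kernel} gives
\begin{equation}
|u_i(k)-h_{\lambda_i}(k)M(k-1)|\le Ca\,\Omega_\nu(k).
\label{eq:approx}
\end{equation}

\emph{Step 3: the total outflow is less than one.} Let $G=(1-\varepsilon)\gamma$ and $\sum_id_i(k)\le G$. By \eqref{eq:env},
\[
\Pi:=\prod_{k\ge1}\bigl(1-G\bar h(k)\bigr)=(1+o(1))(\ln\kappa)^{-(1-\varepsilon)}.
\]
We prove by induction that
\begin{equation}
F(k)\le3CG\,\Omega_0(k),\qquad\sum_{l=1}^kF(l)\le1-\Pi/2 .
\label{eq:ind}
\end{equation}
Assume this before time $k$. Then $0\le M(k-1)\le2$, and the error in \eqref{eq:approx} is at most $\mathcal E(k)=3C^2G\,\Omega_0(k)$. Thus $F(k)\le G(2C+3C^2G)\Omega_0(k)$, which gives the first bound for large $\kappa$. Moreover, $-\mathcal E(k)\le u_i(k)\le\bar h(k)M(k-1)+\mathcal E(k)$, so
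\begin{align*}
F(k)&\le-x(k)+2G\mathcal E(k),\\
M(k)&\ge\bigl(1-G\bar h(k)\bigr)M(k-1)-G\mathcal E(k).
\end{align*}
The same inequalities hold at all earlier times. Summing the first and iterating the second gives
\[
\sum_{l=1}^kF(l)\le1-\Pi+3G\sum_{l\ge1}\mathcal E(l).
\]
The last term is $O(G^2\ln\kappa)=o(\Pi)$, which proves \eqref{eq:ind}.

\emph{Step 4: proof of (a).} In the network, write $u^k_{i,b}=(1-\lambda_i)^ku^0_{i,b}+\hat u^k_{i,b}$, and let $T_k=\sum_{i,b}d^k_{i,b}|\hat u^k_{i,b}|$. Then $\hat u$ starts from zero and is driven by
\[
x^k_b=-\sum_id^k_{i,b}\hat u^k_{i,b}+q^k_b,\qquad \sum_b|q^k_b|\le T_k+\xi_k,
\]
where $\xi_k$ comes from the initial predictions and decays geometrically. By linearity, $\hat u_{\cdot,b}$ is a superposition of the responses in Step 2, started at times $l$ with amplitudes $q^l_b$. Hence \eqref{eq:ind} gives, for every $n$,
\[
\sum_{k\le n}T_k\le(1-\Pi/2)\sum_{k\le n}(T_k+\xi_k).
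\]
So $\sum_kT_k<\infty$. It follows that $x^k\to0$, and then $u^k\to0$.

\emph{Step 5: an amplifying schedule.} Put $n=\lfloor\kappa\rfloor$ and
\[
\alpha=(1+\tfrac\varepsilon2)\gamma,\qquad\alpha'=\tfrac\varepsilon4\gamma,\qquad\nu=(1+\tfrac\varepsilon4)\gamma/e .
\]
In Step 2, at each time $1\le k\le n$, give strength $\alpha$ to a head of rate $1/k$. Let $\Phi(k)$ be $\alpha$ times its value $u(k)$, and set $\Phi(k)=0$ for $k>n$. At each time $k\ge2$, also give strength $\alpha'$ to a head of rate one. Thus
\begin{equation}
x(k)=-\Phi(k)-\alpha'x(k-1)\mathbf 1_{\{k\ge2\}}.
\label{eq:sched}
\end{equation}
We claim that $|x(k)|\le2\alpha k^{-1-\nu}$ and $|M(k)|\le(k+1)^{-\nu}$ for $1\le k\le n$. Note that $M(0)=1$, and that $k^{-1-\nu}\le2\Omega_\nu(k)$ in this range. If the claim holds before time $k$, then \eqref{eq:approx} and \eqref{eq:sched} give
\[
x(k)=-\alpha\bar h(k)M(k-1)+O(\gamma^2k^{-1-\nu}),
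\]
with an absolute implied constant. For large $\kappa$ this yields the bound on $x(k)$, and
\begin{align*}
|M(k)|&\le k^{-\nu}\Bigl(1-\frac{\alpha/e-O(\gamma^2)}k\Bigr)\\
&\le k^{-\nu}\Bigl(1-\frac\nu k\Bigr)\le(k+1)^{-\nu}.
\end{align*}
This proves the claim.

In particular, $|M(n)|\le\kappa^{-\nu}=(\ln\kappa)^{-1-\varepsilon/4}=o(\gamma)$. By \eqref{eq:sched}, also $\sum_{k>n}|x(k)|=o(\gamma)$. Hence $\sum_{k\ge1}x(k)=-1+o(\gamma)$, and summing \eqref{eq:sched} gives
\begin{equation}
\sum_{k=1}^n\Phi(k)=(1+\alpha')(1+o(\gamma))>1 .
\label{eq:amp}
\end{equation}
This sum is unchanged if all strengths are set to zero after time $n$.

\emph{Step 6: proof of (b).} Take MBSs indexed by $\mathbb Z_N$, with $N>n$, and one further MBS, the hub. In cycle $k$, say that MBS $k-l$ has age $l$, for $0\le l<N$. For $1\le l\le n$, a link of strength $\alpha$ and rate $1/l$ leads from the MBS of age $l$ to that of age $0$. For $2\le l\le n$, a link of strength $\alpha'$ and rate one leads from the MBS of age $l$ to the hub. This system has period $N$ and gain $\alpha+\alpha'<(1+\varepsilon)\gamma$.

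We seek a solution in which the MBS of age $0$ in cycle $k$ receives inflow $\zeta^k$, for a real $\zeta>1$. Let $\zeta^k\mathbf v$ be the vector of its values $u_{i,b}$ in that cycle. After $N$ cycles this vector is $\zeta^k(P_N\mathbf v+\mathbf q_N)$, for a matrix $P_N$ and a vector $\mathbf q_N$ that do not depend on $\zeta$. Both tend to zero as $N\to\infty$, because $x=0$ at all ages above $n$. For large $N$, the equation
\[
\zeta^N\mathbf v=P_N\mathbf v+\mathbf q_N
\]
therefore has a solution $\mathbf v_N(\zeta)$ that is continuous in $\zeta\ge1$ and tends to zero uniformly as $N\to\infty$.

The outflow of this MBS on the link of strength $\alpha$ at age $l$ is $\zeta^k(\Phi(l)+\ell_l(\mathbf v))$, where $\ell_l$ is a linear form independent of $N$. The assumed inflows are thus reproduced if
\[
\sum_{l=1}^n\zeta^{-l}\bigl(\Phi(l)+\ell_l(\mathbf v_N(\zeta))\bigr)=1 .
\]
For large $N$, the left side exceeds one at $\zeta=1$ by \eqref{eq:amp}, and it tends to zero as $\zeta\to\infty$. So there is a root $\zeta>1$. The hub has no outgoing links, and its values $u_{i,b}$ can be taken proportional to $\zeta^k$. The transition matrix over one period therefore has the eigenvalue $\zeta^N>1$. Lemma~\ref{lem:real} and continuity of eigenvalues complete the proof.
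\end{proof}

\subsection{Proof of Theorem \ref{thm:exp}}
\begin{proof}
(a) Here $\sigma_{i,b}=\sigma$ for all $i,b$. Let $\Sigma_i=\operatorname{diag}(w_i)-w_iw_i^{\mathsf T}$. By diagonal dominance,
\[
0\preceq\Sigma_i\preceq2\operatorname{diag}\bigl(w_{i,b}(1-w_{i,b})\bigr).
\]
Suppose $\zeta$ is an eigenvalue with $|\zeta|\ge1$, and put $y_b=g_b'x_b$. Then \eqref{eq:eig} reads $x=-\sigma\sum_ic_i\Sigma_iy$. Multiplying by $y^*$ gives $X+\sum_ic_iq_i=0$, where
\[
X=\sum_bg_b'|x_b|^2>0,\qquad q_i=\sigma y^*\Sigma_iy\ge0,
\]
and $\sum_iq_i\le2GX$. For $|\zeta|\ge1$, the number $c_i$ lies in the disc with diameter $[-\lambda_i/(2-\lambda_i),1]$. Taking real parts gives $1\le2G\bar\lambda/(2-\bar\lambda)$, that is, $G\ge1/\bar\lambda-1/2$. The two-MBS example in Remark~\ref{rem:common} shows sharpness.

Under mobility, $g_b'\sum_{i,b'}|\partial w_{i,b}/\partial z_{i,b'}|\le2G$ for every $b$. If $G<1/2$, each cycle therefore contracts perturbations of $z$ in the maximum norm by the factor $1-(1-2G)\min_i\lambda_i$.

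(b) Since $f'/f$ is not constant, there are two scores with sensitivities $\sigma_1\ne\sigma_2$. Place MBSs on $\mathbb Z_N$, with slope $g'=4$ at their common load. Between $b$ and $b-1$, put $n_1$ vehicles of rate $\kappa\eta$ with sensitivities $(\sigma_1,\sigma_2)$ to $(b,b-1)$, and $n_2$ vehicles of rate $\eta$ with sensitivities $(\sigma_2,\sigma_1)$. Choose the $p_{i,b}$ to make both weights $1/2$, and the $a_{i,b}$ to make this an operating point.

With $c_1=\kappa/(s+\kappa)$ and $c_2=1/(s+1)$, define
\[
P=n_1\sigma_1c_1+n_2\sigma_2c_2,\qquad Q=n_1\sigma_2c_1+n_2\sigma_1c_2 .
\]
For $\chi^N=1$, the vector $x_b=\chi^b$ solves \eqref{eq:eig} at $\zeta=1+\eta s$ if
\begin{equation}
1+(1-\chi)(P-Q/\chi)=0 .
\label{eq:ring}
\end{equation}
Fix $s_0=1+\jj$, and for the moment take the real values $n_l=1/|c_l(s_0)|$. At $s_0$ we have $|P|=|Q|\ne0$. Also $P\ne Q$, because $c_1$ and $c_2$ have different arguments. Put $\chi=Q(s_0)/P(s_0)\ne1$. The function $(1-\chi)(P-Q/\chi)$ of $s$ vanishes at $s_0$. It is not identically zero, since it has a pole at $-\kappa$.

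Now replace $n_l$ by $\lceil m n_l\rceil$, and $\chi$ by roots of unity that tend to it as $m\to\infty$. The left side of \eqref{eq:ring}, divided by $m$, converges to this function uniformly near $s_0$. By Hurwitz's theorem, \eqref{eq:ring} has a root with $\re s>0$ for large $m$. Then $|1+\eta s|>1$ for every $\eta>0$.
\end{proof}

\end{document}
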